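# THE VALUE OF NODE TYPES IN HETEROGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a heterogeneous network the type of each node is observed. We ask how much this helps community detection in sparse heterogeneous stochastic blockmodels with two symmetric blocks. The *value* of the types is the ratio of the link densities needed, without and with them, to cluster some type better than random guessing. For $T$ equally frequent types, the largest possible value is $T^{1/3}$, and it is $T^{1/4}$ under homophily, both up to logarithmic factors. If the rarest type has share $\alpha$, the largest value has order $\log(1/\alpha)$ for two types, and is $\alpha^{-1/4}$ up to logarithmic factors for three. The lower bounds hold against all methods that ignore types. The upper bounds use exhaustive search with known parameters. We also show that the heterogeneous spectral algorithms of Sengupta and Chen (2015) capture none of this value, so that in our examples a breadth-first search improves on them by at least these factors.

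*Key words and phrases:* Community detection, heterogeneous network, lower bound, side information, spectral clustering, stochastic blockmodel, weak recovery.

## 1. Introduction

Network data often record several *types* of objects. A bibliographic database contains authors, papers and conferences, and a social platform contains users and events. An analyst looking for communities may use the types, or may erase them and treat the graph as homogeneous. Using them cannot hurt, but it is less clear how much can be gained.

Sengupta and Chen (2015) introduced the heterogeneous stochastic blockmodel (Het-SBM) for such data. They proposed two algorithms, Het-SC and Het-RSC, which compute eigenvectors of a Laplacian of the whole graph and then run $K$-means within each type. Their error bounds have the same order as the homogeneous ones, and they left open a theoretical demonstration that heterogeneous clustering is superior. They describe two homogeneous alternatives: keeping one type only, or keeping the whole graph and erasing the types. The first can lose everything, since all the signal may lie in the discarded links. We study the second.

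In our models the types are independent of the communities and carry at most $\log T$ nats per node. One might therefore guess that they are worth a factor of about $\log T$ in link density. We show that, for two symmetric blocks and $T$ equally frequent types, the worst case is $T^{1/3}$ up to logarithms. It falls to $T^{1/4}$ when no kind of link favors different blocks.

For a single type, the threshold for beating random guessing is due to Mossel, Neeman, and Sly (2015, 2018) and Massoulié (2014). Florescu and Perkins (2016) treat bipartite graphs with unequal sides, and Zhang and Chen (2020) prove consistency of a heterogeneous modularity. The literature on side information mostly concerns attributes that are correlated with the communities (Saad and Nosratinia (2018), Deshpande et al. (2018), Asadi et al. (2026)). The closest question to ours is that of Esmaeili and Nosratinia (2023), who compare known and unknown auxiliary node variables for exact recovery at logarithmic degrees.

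Two of our examples have Gaussian precedents. The two-type example follows the calculation for sparse principal components in Banks et al. (2018). The three-type example is a network analogue of clustering with rare useful features (Jin, Ke, and Wang (2017)). To our knowledge, the upper bounds valid for every model in the family, the construction attaining $T^{1/3}$, and the consequence for spectral clustering are new.

Section 2 defines the model and the value of the types. Section 3 constructs networks in which the value is large, and Section 4 shows that their exponents are optimal. Section 5 treats Het-SC and Het-RSC, and Section 6 lists open questions. Proofs are in the Appendix.

## 2. Model and Thresholds

### 2.1. Heterogeneous model

Fix type shares $\pi_1,\dots,\pi_T>0$ summing to one, and symmetric $T$-by-$T$ matrices $a$ and $b\ne0$ with $|b_{st}|\le a_{st}$. Each of $N$ nodes receives a type $t_i\sim\pi$ and a uniform block $\sigma_i\in\{-1,1\}$, all independently. Given these, links are independent, with

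$$\Pr(\mathbf A(i,j)=1)=\frac xN\,\big(a_{t_it_j}+b_{t_it_j}\sigma_i\sigma_j\big),\qquad i<j. \tag{2.1}$$

We call $x>0$ the *density*. All parameters are fixed as $N\to\infty$, so expected degrees are bounded. This is the Het-SBM with $K=2$ and $\mathbf P_{st}=p_{st}\mathbf 1\mathbf 1'+r_{st}\mathbf I$, the form used in the simulations of Sengupta and Chen (2015). The model is *homophilic* if all $b_{st}\ge0$.

Throughout,

$$\alpha=\min_t\pi_t,\qquad L=\log(e/\alpha),\qquad \rho=\text{spectral radius of }\big(\pi_sb_{ts}^2/a_{ts}\big)_{t,s},$$

with $0/0=0$. Note that $T\le1/\alpha$. The letters $c$ and $C$ denote positive absolute constants, while $O(\cdot)$ and $o(\cdot)$ may depend on the model and on $x$.

### 2.2. Homogeneous and heterogeneous methods

The overlap of an estimate $\hat\sigma\in[-1,1]^N$ is

$$\operatorname{ov}(\hat\sigma)=\frac1N\sum_{t=1}^T\Big|\sum_{i:t_i=t}\hat\sigma_i\sigma_i\Big|.$$

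For a vector of signs, $(1-\operatorname{ov})/2$ is the proportion of misclustered nodes when cluster labels are matched separately in each type. Random rounding turns any estimate into a vector of signs without lowering its expected overlap. A method achieves *weak recovery* if $\liminf_N E\operatorname{ov}(\hat\sigma)>0$.

A *heterogeneous* method observes $\mathbf A$ and the types. A *homogeneous* method observes only $\mathbf A$. Both may use the parameters, randomization and unlimited computation. Let $x_{\rm het}$ and $x_{\rm hom}$ be the infima of the densities at which they can achieve weak recovery. Success at one density implies success at every larger one, because links can be deleted at random.

**Definition 1.** The *value of the types* is $V=x_{\rm hom}/x_{\rm het}$.

The proofs show that $1/\rho\le x_{\rm het}\le x_{\rm hom}<\infty$, so $V$ is well defined and at least one.

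## 3. Networks in Which Types Are Valuable

**Theorem 1.** *There is an absolute constant $c>0$ for which the following models exist.*

*(a) For each $\alpha\le1/2$, a homophilic two-type model with smallest share $\alpha$ and $V\ge cL$.*

*(b) For each $\alpha\le1/3$, a homophilic three-type model with smallest share $\alpha$ and $V\ge c\alpha^{-1/4}$. Also, for each $T$, a homophilic model with $T$ equal shares and $V\ge cT^{1/4}$.*

*(c) For each $T$, a model with $T$ equal shares and $V\ge cT^{1/3}$.*

*In each model, a linear-time heterogeneous method achieves weak recovery at every $x>x_{\rm het}$.*

Parts (b) and (c) come from one construction, indexed by a power of two $k$. For $k\ge2$, let $H$ be the field with $k$ elements, let $\operatorname{Tr}$ be its trace onto $\{0,1\}$, and put

$$\epsilon_{us}=(-1)^{\operatorname{Tr}(u_1s+u_2s^3)},\qquad u=(u_1,u_2)\in H^2,\quad s\in H.$$

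These sign patterns come from a dual BCH code, a standard source of limited independence (Alon, Babai, and Itai (1986)). For $k=1$ there is one $s$ and one $u$, and $\epsilon_{us}=1$. The network has three kinds of nodes.

1. *Hubs.* There is a hub type for each $s\in H$, with share $\alpha$.
2. *Followers.* There is a class for each $u$. These classes have equal shares, totalling $\beta$. Their links to hubs have $a_{us}=1/(k\alpha)$ and $b_{us}=\epsilon_{us}/(k\alpha)$.
3. *Decoys.* There is a class $s^\circ$ for each $s\in H$. These classes have equal shares, totalling at least $1/2$. Their links to hubs have $b=0$, with $a_{s^\circ s}=1/\alpha$ and $a_{s^\circ s'}=1/(k\alpha)$ for $s'\ne s$.

There are no other links. A follower or decoy class may consist of several identical types, and any remaining share goes to types with no links.

**Proposition 1.** *There is an absolute constant $c_0\in(0,1/6]$ such that, if $\beta^2\le c_0k^3\alpha$, this model has $x_{\rm het}=\sqrt{k\alpha/\beta}$ and $x_{\rm hom}\ge1$.*

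**Remark 1.** The mechanism is as follows. Take $x=1$. A follower of known type reveals the relative blocks of its neighbors. If its type is unknown, two links to different hub types reveal nothing, since the signs $\epsilon_{us}\epsilon_{us'}$ average to zero. Two links to the same hub type remain informative. However, a follower has such a pair with probability of order $1/k$, while a decoy has one with constant probability. The information per node is then of order $(\beta/k)^2$, to be compared with the entropy of the hub blocks, which is of order $k\alpha$ per node. The code prevents larger sets of links from doing better.

## 4. Limits on the Value of Types

**Theorem 2.** *There is an absolute constant $C$ such that every model (2.1) satisfies the following.*

*(a) If $T=2$, then $V\le CL$.*

*(b) If the model is homophilic, then $V\le C\alpha^{-1/4}L^{5/2}$.*

*(c) In all cases, $V\le C\min\{\alpha^{-1/3},(T/\alpha)^{1/4}\}\,L^{5/2}$.*

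Theorems 1 and 2 determine the largest value in four classes of models.

| Class of models | Largest value of $V$ | Precision |
|---|---|---|
| Two types | $\log(1/\alpha)$ | constant factor |
| Three types | $\alpha^{-1/4}$ | factor $CL^{5/2}$ |
| $T$ equal shares, homophilic | $T^{1/4}$ | factor $CL^{5/2}$ |
| $T$ equal shares | $T^{1/3}$ | factor $CL^{5/2}$ |

**Remark 2.** The bounds are uniform in $a$ and $b$. Uninformative links may be arbitrarily denser than informative ones, and no separation between the types is assumed.

**Remark 3.** The homogeneous method behind Theorem 2 is an exhaustive search, in the tradition of Banks et al. (2016) and Abbe and Sandon (2018). It guesses the members and blocks of a selected set of types only, and uses half of the network to test the guess. The type structure can imitate communities, so false guesses may pass the test. We show that the accepted guesses can nevertheless be reduced to a bounded list, one of whose members is correlated with the truth.

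## 5. Consequences for Heterogeneous Spectral Clustering

Call a method *two-stage* if it first computes points $\mathbf X_1,\dots,\mathbf X_N\in\mathbb R^D$ from $\mathbf A$ alone, with $D$ fixed, and then splits the points of each type by a hyperplane. The hyperplanes may be chosen using any information, including the types.

Since $2$-means splits by a hyperplane, Het-SC and Het-RSC are two-stage methods with $D=2T$. Here the regularizer may be any function of $\mathbf A$, such as the average degree, and null rows are left at the origin.

**Theorem 3.** *In any model (2.1), if a two-stage method achieves weak recovery at density $x$, then $x\ge x_{\rm hom}$.*

**Remark 4.** In the models of Theorem 1(c), Het-SC and Het-RSC therefore need at least $cT^{1/3}$ times the density that suffices for a linear-time method. With three types and homophily, the factor can already be $c\alpha^{-1/4}$. No change to the Laplacian, the regularizer or the fixed number of eigenvectors avoids this loss unless the types enter the embedding itself.

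## 6. Discussion

These results quantify the advantage of heterogeneous clustering that Sengupta and Chen (2015) anticipated. For weak recovery of two symmetric blocks, it is at most logarithmic in $1/\alpha$ with two types, as in their simulations. It can be polynomial with three types of very different sizes, as in their bibliographic data.

Several questions remain. We have not determined the logarithmic factors for $T\ge3$, or the joint dependence on $T$ and $\alpha$ between bounded $T$ and equal shares. We have not treated more than two blocks or degree correction. Finally, Theorem 2 ignores computation, and the types may be worth more to a polynomial-time method.

## Appendix. Proofs

### A.1. Two preliminary lemmas

We use the second moment method, as in Mossel, Neeman, and Sly (2015) and Banks et al. (2016), in a form that needs only exponential rates. Suppose that, given a latent variable $\theta$, the data have density $Z_\theta$ with respect to a law $Q$. A *replica* $\theta'$ is a posterior draw, conditionally independent of $\theta$ given the data. Let $v_t=(\sigma_i1\{t_i=t\})_{i\le N}$.

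**Lemma 1.** *(i) For any event $\mathcal E$ determined by the data, $\theta$ and $\theta'$,*

$$\Pr(\mathcal E)^2\le E_{\theta,\theta'}E_Q[Z_\theta Z_{\theta'}1_{\mathcal E}],$$

*where on the right $\theta$ and $\theta'$ are independent draws from the prior.*

*(ii) If $\langle v_t,v_t'\rangle/N\to0$ in probability for every $t$, where $v_t'$ is a replica of $v_t$, then every estimate has $E\operatorname{ov}\to0$.*

*Proof.* Put $Z=E_\theta Z_\theta$ and $W=E_{\theta,\theta'}[Z_\theta Z_{\theta'}1_{\mathcal E}]\le Z^2$. Then $\Pr(\mathcal E)=E_Q[W/Z]\le E_Q\sqrt W\le\sqrt{E_QW}$. For (ii),

$$E\langle\hat\sigma,v_t\rangle^2\le N\,E\big\|E[v_tv_t^\top\mid\text{data}]\big\|_F\le N\big(E\langle v_t,v_t'\rangle^2\big)^{1/2}=o(N^2).\qquad\square$$

Suppose that $\sigma,\sigma'$ are independent uniform sign vectors on a fixed number of groups, of sizes $N_s$. Let $R_s$ be the average of $\sigma_i\sigma_i'$ over group $s$. The vector $R$ takes polynomially many values, and Hoeffding's inequality gives

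$$\Pr(R=r)\le\exp\Big(-\frac12\sum_sN_sr_s^2\Big). \tag{A.1}$$

**Lemma 2.** *We have $x_{\rm het}\ge1/\rho$. If every $|b_{st}|$ is $0$ or $a_{st}$, a linear-time heterogeneous method achieves weak recovery at every $x>1/\rho$.*

*Proof.* Condition on the types, with frequencies $\pi_t+o(1)$, and let $Q$ be the law with $b=0$. Then

$$E_QZ_\sigma Z_{\sigma'}=\prod_{i<j}\Big(1+\frac{x\,b_{t_it_j}^2\,\sigma_i\sigma_j\sigma_i'\sigma_j'}{a_{t_it_j}(N-xa_{t_it_j})}\Big)\le\exp\Big(\frac{x\rho N}2\sum_t\pi_tR_t^2+o(N)\Big).$$

If $x\rho<1$, then (A.1) and Lemma 1 rule out weak recovery.

For the second claim, keep only the links whose types have $b_{st}\neq0$. Each one certifies that $\sigma_i\sigma_j=\operatorname{sgn}b_{t_it_j}$. The kept graph is an inhomogeneous random graph with $2T$ classes. A node of type $t$ has asymptotically $x\pi_sb_{ts}^2/a_{ts}$ expected neighbors of type $s$, so the mean matrix has $x\rho$ as an eigenvalue. When its spectral radius exceeds one, such a graph has a component of linear size with high probability (Bollobás, Janson, and Riordan (2007), Theorem 3.1). Breadth-first search finds the blocks on the largest component up to one sign. Set $\hat\sigma_i=0$ elsewhere. $\square$

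### A.2. Proof of Proposition 1

The matrix defining $\rho$ has row sums $1$ from followers to hubs, and $\beta/(k\alpha)$ from hubs to followers. Hence $\rho=\sqrt{\beta/(k\alpha)}$, and Lemma 2 gives $x_{\rm het}$.

Now let $x=1$. We help the homogeneous method by revealing which nodes are hubs, and their types. Condition on this information, with $N_s=(\alpha+o(1))N$ hubs of type $s$. Let $\sigma$ denote the hub blocks. Given $\sigma$, the neighborhoods $S_j$ of the $m\le N$ other nodes are independent and identically distributed. Let $\ell_\sigma(S)$ be their likelihood ratio with respect to the model with $b=0$, whose law we take as $Q$. Thus

$$E_QZ_\sigma Z_{\sigma'}=\Psi^m,\qquad\Psi=E_Q[\ell_\sigma(S)\ell_{\sigma'}(S)].$$

Call $\sigma$ *good* if its sum over each hub type is at most $N^{2/3}$ in absolute value. The truth and its replica are both good with high probability, so we restrict all events to good pairs.

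*Step 1: the limit of $\Psi$.* Let $n=(n_s)$ count the members of $S$ of each hub type. For a follower, $n$ has limiting law $g$, the product of $k$ Poisson$(1/k)$ laws. Let $q$ be its limiting law for a random non-hub. Let $\beta'=\beta/(1-k\alpha)\le2\beta$ be the share of followers among non-hubs.

A follower of class $u$ and block $\varsigma$ contributes the likelihood ratio $\prod_{i\in S}(1+\varsigma\epsilon_{ut_i}\sigma_i)+o(1)$. Averaging over $u$ and $\varsigma$ gives, for fixed $n$,

$$\ell_\sigma(S)=1+\frac{\beta'g(n)}{q(n)}\sum_I\bar\epsilon_I\prod_{i\in I}\sigma_i+o(1).$$

Here $I$ runs over the nonempty subsets of $S$ of even size, and $\bar\epsilon_I$ is the average over $u$ of $\prod_{i\in I}\epsilon_{ut_i}$.

Under $Q$, the set $S$ is uniform given $n$. The pairs $(\sigma_i,\sigma_i')$, $i\in S$, are therefore asymptotically independent, with zero means and correlations $R_{t_i}$. Also $\ell_\sigma(S)\le C2^{|S|}$, and each exponential moment of $|S|$ is bounded in $N$. So, uniformly over good pairs,

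$$\Psi=1+\sum_n\frac{\beta'^2g(n)^2}{q(n)}\sum_I\bar\epsilon_I^{\,2}\prod_{i\in I}R_{t_i}+o(1). \tag{A.2}$$

*Step 2: bounding the sum.* Since $|I|\ge2$, the product in (A.2) is at most $\sum_sR_s^21\{\text{type }s\text{ occurs in }I\}$ in absolute value. We bound the resulting coefficient of $R_s^2$. The decoys ensure that

$$q(n)\ge\frac{g(n)}{2ek}\sum_{s'\in H}k^{n_{s'}}.$$

First consider those $n$ in which some type is repeated. For these, $q(n)\ge kg(n)/(2e)$. Under $g$, the number of links $d$ is Poisson$(1)$, and their types are independent and uniform. Given $d$, the probability that $s$ occurs and some type is repeated is at most $d\binom d2k^{-2}$. There are at most $2^d$ sets $I$, so these $n$ contribute at most $C\beta^2/k^3$.

For the other $n$ we use $q(n)\ge g(n)/(2e)$ and identify $I$ with a subset of $H$. Their contribution is at most

$$C\beta^2\sum_{I\subseteq H:\ s\in I,\ |I|\text{ even}}\bar\epsilon_I^{\,2}\,k^{-|I|}.$$

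This sum is empty if $k=1$. Otherwise $\bar\epsilon_I$ is the indicator that $\sum_{y\in I}y=\sum_{y\in I}y^3=0$, which is impossible for $|I|=2$. In characteristic two, $y^3+z^3=(y+z)\{(y+z)^2+yz\}$, so a pair of distinct elements is determined by $y+z$ and $y^3+z^3$. Hence at most $k^{l-3}/(l-3)!$ such sets of size $l\ge4$ contain $s$. This contribution is also at most $C\beta^2/k^3$.

For small enough $c_0$ we obtain $|\Psi-1|\le\alpha\|R\|^2/4+o(1)$. By (A.1), for every $\eta\ge0$,

$$E_{\sigma,\sigma'}\big[\Psi^m;\ \sigma,\sigma'\text{ good},\ \|R\|\ge\eta\big]\le\exp\{-\alpha\eta^2N/4+o(N)\}. \tag{A.3}$$

By Lemma 1(i), the replica overlap of each hub type tends to zero.

*Step 3: the other types.* Fix a non-hub type $t$, and put $\phi_\sigma(S)=E[v_t(j)\mid S_j=S,\sigma]$. Given the data, $\sigma$ and $\sigma'$, the true and replica labels of the non-hubs are all independent. So $\langle v_t,v_t'\rangle/N$ differs by $o_P(1)$ from

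$$\Phi=\frac1N\sum_j\phi_\sigma(S_j)\phi_{\sigma'}(S_j).$$

For fixed $n$, the limit of $\phi_\sigma\ell_\sigma$ is an odd function of $(\sigma_i)_{i\in S}$, bounded by $C2^{|S|}$. Its expansion in monomials has no constant term. The calculation of Step 1 therefore gives

$$E_Q[\phi_\sigma\ell_\sigma\phi_{\sigma'}\ell_{\sigma'}]=O(\|R\|)+o(1).$$

Fix $\delta>0$. If $\eta$ is small and $\|R\|<\eta$, then $\phi_\sigma\phi_{\sigma'}$ has mean at most $\delta/2$ in absolute value under the density $\ell_\sigma\ell_{\sigma'}/\Psi$. Hoeffding's inequality gives

$$E_Q[Z_\sigma Z_{\sigma'};\ |\Phi|\ge\delta]\le2\Psi^me^{-\delta^2N/8}.$$

By (A.3), used at this $\eta$ and at zero, and Lemma 1(i), we have $\Pr(|\Phi|\ge\delta)\to0$. Lemma 1(ii) completes the proof. $\square$

### A.3. Proof of Theorem 1

Since $V\ge1$, it suffices to treat small $\alpha$ and large $T$. In the remaining cases take $a_{st}=b_{st}=1$. The linear-time method is always that of Lemma 2.

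(a) Take $\pi_1=\alpha$, all $a_{st}=1/\alpha$, $b_{11}=1/\alpha$, and the other $b_{st}=0$. Then $x_{\rm het}=1$. The blocks of type 2 do not affect the graph, so only $v_1$ matters. Let $Q$ be the law with $b=0$, and put $R=\langle v_1,v_1'\rangle/N$. As in Lemma 2,

$$E_QZ_{v_1}Z_{v_1'}\le\exp\{xNR^2/(2\alpha)+o(N)\}.$$

With high probability there are at most $2\alpha N$ nodes of type 1, so we may restrict to $|R|\le2\alpha$. Under independent priors, $NR$ is a sum of independent centered variables, bounded by one and with variance $\alpha^2$. Let $\psi(y)=(1+y)\log(1+y)-y$, and recall that $\psi(y)/y^2$ decreases. For $0<r\le2\alpha$, Bennett's inequality gives

$$\Pr(|R|\ge r)\le2e^{-N\alpha^2\psi(r/\alpha^2)}\le2e^{-Nr^2\psi(2/\alpha)/4}\le2e^{-cNr^2L/\alpha}.$$

Lemma 1 now gives $x_{\rm hom}\ge cL$.

(b) Apply Proposition 1 with $k=1$ and $\beta=\sqrt{c_0\alpha}$, making all remaining nodes decoys. For $T$ equal shares, use one hub type and $\lfloor\sqrt{c_0T}\rfloor$ follower types, and make the other types decoys. In both cases $V\ge\sqrt{\beta/\alpha}\ge c\alpha^{-1/4}$.

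(c) Let $\alpha=1/T$, and let $k$ be the largest power of two with $k^3\le c_0T$. Give each follower class $k$ types and each decoy class $\lceil T/(2k)\rceil$ types. This uses at most $2k+k^3+T/2\le T$ types. Then $\beta=k^3/T$ satisfies $\beta^2\le c_0k^3\alpha$, and $V\ge\sqrt{\beta/(k\alpha)}=k$. $\square$

### A.4. A sufficient condition for homogeneous recovery

For a general model (2.1), put

$$\mu_{ts}=x\pi_sa_{ts}/6,\qquad\epsilon_{ts}=b_{ts}/a_{ts},\qquad\iota_{ts}=\mu_{ts}\epsilon_{ts}^2.$$

Let $H$ now be any nonempty set of types, with $k=|H|$ and total share $\pi(H)\ge k\alpha$. Draw $t\sim\pi$ and a uniform sign $\varsigma$. Given these, let $X=(X_s^+,X_s^-)_{s\in H}$ have independent Poisson coordinates with means $3\mu_{ts}(1\pm\varsigma\epsilon_{ts})/2$. This is the limiting law of the numbers of links from one node into half of the network, sorted by type and block.

Write $\mathsf P$ for the marginal law of $X$, and $\mathsf P_0$ for its law when $b=0$. Define

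$$J(H)=\operatorname{KL}(\mathsf P\,\|\,\mathsf P_0).$$

The totals $n_s=X_s^++X_s^-$ have the same joint law under $\mathsf P$ and $\mathsf P_0$. Under $\mathsf P_0$, they are split by independent fair signs. In particular $\mathsf P(X)/\mathsf P_0(X)\le2^{\sum n_s}$, so $J(H)$ is finite.

**Lemma 3.** *If $J(H)>20\,\pi(H)L$, a homogeneous method achieves weak recovery at density $x$.*

*Proof.* Write $J=J(H)$. Let $\Lambda(X)=\{1+\mathsf P(X)/\mathsf P_0(X)\}/2$ if $\mathsf P_0(X)>0$ and $\sum n_s\le n_*$, and let $\Lambda(X)=1$ otherwise. Then $\log\Lambda$ is bounded. Under fair signs, $\Lambda$ has mean one for every vector of totals. By concavity of the logarithm, we can fix $n_*$ so that $E_{\mathsf P}\log\Lambda\ge0.45J$.

Split the nodes into two fixed halves $U_1$ and $U_2$. A *candidate* is a family $\xi=(\xi_s)_{s\in H}$ of vectors in $\{-1,0,1\}^N$ whose supports are disjoint, lie in $U_1$, and have total size at most $\pi(H)N$. The number of candidates is at most

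$$\{2ek/\pi(H)\}^{\pi(H)N}\le e^{2\pi(H)LN}.$$

For $j\in U_2$, let $X_j(\xi)$ count the neighbors $i$ of $j$ with $\xi_s(i)=\pm1$, for each $s$ and each sign. *Accept* $\xi$ if

$$\sum_{j\in U_2}\log\Lambda(X_j(\xi))\ge NJ/5.$$

Let $\xi_s^*$ be $v_s$ restricted to $U_1$. Given the labels in $U_1$, the $X_j(\xi^*)$ are independent, with a common law converging to $\mathsf P$. So $\xi^*$ is an accepted candidate with high probability.

Now condition on all types and blocks. Call $\xi$ *balanced* if $|\langle\xi_s,\mathbf 1_B\rangle|\le\delta N$ for every $s$ and each of the $2T$ type-block classes $B$. For a fixed candidate, the $X_j(\xi)$ are independent, and their coordinates are independent sums of Bernoulli variables with means $O(1/N)$. If $\xi$ is balanced, the means of the $+$ and $-$ coordinates for each $s$ differ by $O(\delta)$. By Poisson approximation, $X_j(\xi)$ is then within total variation $O(\delta+1/N)$ of a law with fair signs.

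Hence $E\Lambda(X_j(\xi))\le e^{J/10}$ for a small fixed $\delta\le\alpha/3$ and large $N$. By Markov's inequality, a balanced candidate is accepted with probability at most $e^{-NJ/10}$. A union bound shows that, with high probability, none is accepted.

Choose a maximal list of accepted candidates such that any two distinct members $\xi,\xi'$ satisfy $|\langle\xi_s,\xi_{s'}'\rangle|\le\delta^2N/2$ for all $s,s'$. We bound its length as in the Johnson bound of coding theory. Suppose that $l$ members each have a component with $|\langle\xi_s,\mathbf 1_B\rangle|>\delta N$, for the same $B$. Add these components with suitable signs. The Cauchy–Schwarz inequality gives

$$l^2\delta^2N^2\le N\,(lN+l^2\delta^2N/2),$$

so $l\le2/\delta^2$. The list thus has at most $4T/\delta^2$ members.

With high probability, some component of some member has absolute inner product above $\delta^2N/2$ with some $\xi_s^*$. This follows from maximality if $\xi^*$ is not in the list, and from $\|\xi^*_s\|^2\ge\alpha N/3$ if it is. That component is supported in $U_1$, so its overlap exceeds $\delta^2/2$. Output a uniformly random component of a uniformly random member. $\square$

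### A.5. Lower bounds on the divergence

Assign each link counted by $X$ to one of three groups at random. Given $(t,\varsigma)$, this produces three independent *copies* of $X$ with means $\mu_{ts}(1\pm\varsigma\epsilon_{ts})/2$. By data processing, any lower bound on the divergence of the copies also bounds $J(H)$. Put $\Theta=400L$, and write $\bar y=\min(1,y)$ from now on.

**Lemma 4.** *If $\sum_{s\in H}\iota_{ts}\ge\Theta$ for every $t\in H$, then $J(H)>20\,\pi(H)L$.*

*Proof.* On one copy, define

$$r_{t\varsigma}=\prod_{s\in H}(1+\varsigma\epsilon_{ts})^{X_s^+}(1-\varsigma\epsilon_{ts})^{X_s^-}.$$

Let $\mathcal E$ be the event that $r_{t\varsigma}\ge e^{\Theta/8}$ for some $t\in H$ and some $\varsigma$. Each $r_{t\varsigma}$ has mean one under fair signs, so $\mathsf P_0(\mathcal E)\le2e^{-\Theta/8}/\alpha$.

Given $(t,\varsigma)$ with $t\in H$,

$$E\,r_{t\varsigma}^{-1/2}=\exp\Big\{-\sum_s\mu_{ts}\Big(1-\frac{\sqrt{1+\epsilon_{ts}}+\sqrt{1-\epsilon_{ts}}}2\Big)\Big\}\le e^{-\Theta/8}.$$

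So $\mathcal E$ fails with conditional probability at most $e^{-\Theta/16}$, and $\mathsf P(\mathcal E)\ge\pi(H)/2$. Therefore

$$J(H)\ge\mathsf P(\mathcal E)\log\frac{\mathsf P(\mathcal E)}{e\,\mathsf P_0(\mathcal E)}\ge\frac{\pi(H)}2\Big(\frac\Theta8-3L\Big)>20\,\pi(H)L.\qquad\square$$

The remaining case needs two elementary facts. First, if $Y$ is the difference of independent Poisson variables with means $\mu(1\pm\epsilon)/2$, then

$$(E\operatorname{sgn}Y)^2\ge c\,\min(1,\mu\epsilon^2)\,\min(1,\mu). \tag{A.4}$$

Indeed, $\Pr(Y=y)/\Pr(Y=-y)=\{(1+\epsilon)/(1-\epsilon)\}^y$, which gives $|E\operatorname{sgn}Y|\ge E\tanh|\epsilon Y|$. For $\mu\le1$, use $\Pr(|Y|\ge1)\ge\mu/e$. For $\mu>1$, we have $EY^2\ge\mu$ and $EY^4\le32(EY^2)^2$, so the Paley–Zygmund inequality gives $\Pr(Y^2\ge\mu/2)\ge1/128$.

Second, let $w_s$ be bounded weights and $f_s\in\{-1,0,1\}$ be statistics of the copies. Suppose that, under $\mathsf P_0$, the $f_s$ are independent and symmetric given $t$ and the weights. Then

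$$J(H)\ge\frac{\big(E_{\mathsf P}\sum_sw_sf_s\big)^2}{2\,E_{\mathsf P}\sum_sw_s^2f_s^2}. \tag{A.5}$$

To see this, put $W=\lambda\sum w_sf_s-(\lambda^2/2)\sum w_s^2f_s^2$. Since $\cosh y\le e^{y^2/2}$, we have $E_{\mathsf P_0}e^W\le1$. The variational formula for the divergence gives $J(H)\ge E_{\mathsf P}W$, and we optimize over $\lambda$.

**Lemma 5.** *Let $0\le\kappa_{ts}\le\iota_{ts}$ for all types $t$ and all $s\in H$, with $\kappa_t=\sum_{s\in H}\kappa_{ts}\le1$. Put $G=\sum_t\pi_t\kappa_t^2$. Then*

$$J(H)\ge\frac{cG^2}{k^2L^3},\qquad\text{and, in a homophilic model,}\qquad J(H)\ge\frac{cG^2}{kL^3}.$$

*Proof.* Let $\hat t$ be the maximum likelihood estimate of $t$ from the totals of the first copy. Put

$$\nu_s=\mu_{\hat ts},\qquad h_s=\sqrt{\mu_{ts}}-\sqrt{\nu_s},\qquad h^2=\sum_{s\in H}h_s^2.$$

The probability that $\hat t=t'$ is at most the Hellinger affinity $\exp\{-\frac12\sum_s(\sqrt{\mu_{ts}}-\sqrt{\mu_{t's}})^2\}$. Hence $E[e^{h^2/2}\mid t]\le T$, and $E[h^2\mid t]\le2L$. By Jensen's inequality,

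$$E\frac{\kappa_t^2}{1+h^2}\ge\frac G{3L}. \tag{A.6}$$

Call $s$ *light* if $\nu_s<k^{-1/2}$, and *heavy* otherwise. Split $\kappa_t=\kappa_{\rm light}+\kappa_{\rm heavy}$ accordingly. Let $Y_s'$ and $Y_s''$ be the differences $X_s^+-X_s^-$ in the second and third copies. Take

$$f_s=\operatorname{sgn}(Y_s')\operatorname{sgn}(Y_s''),\qquad w_s=1/\max(\bar\nu_s,k^{-1/2}).$$

Given $t$, $\varsigma$ and the first copy, $Ef_s^2\le\bar\mu_{ts}^2$, and (A.4) gives $Ef_s\ge c\kappa_{ts}\bar\mu_{ts}$.

Since $\bar\mu_{ts}\le2\bar\nu_s+2\min(1,h_s^2)$, we have $w_s^2\bar\mu_{ts}^2\le8+8kh_s^2$. The denominator of (A.5) is thus at most $CkL$. For the numerator, use $\bar\nu_s\le2\bar\mu_{ts}+2h_s^2$ and $\bar\mu_{ts}\ge\kappa_{ts}$ to get

$$w_s\kappa_{ts}\bar\mu_{ts}\ge\frac{\kappa_{ts}^2}{2\kappa_{ts}+2h_s^2+k^{-1/2}1\{s\text{ light}\}}.$$

Apply the Cauchy–Schwarz inequality, first to the sum over all $s$ and then to the sum over heavy $s$. This yields

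$$\sqrt{J(H)}\ge\frac c{k\sqrt L}\,E\frac{\kappa_t^2}{1+h^2},\qquad\sqrt{J(H)}\ge\frac c{\sqrt{kL}}\,E\frac{\kappa_{\rm heavy}^2}{1+h^2}. \tag{A.7}$$

The first inequality and (A.6) prove the general bound.

Under homophily we can also pool the light types. Let

$$f_*=\operatorname{sgn}\Big(\sum_{s\text{ light}}Y_s'\Big)\operatorname{sgn}\Big(\sum_{s\text{ light}}Y_s''\Big).$$

Conditionally, each sum is a Poisson difference as in (A.4), with parameters satisfying

$$\mu=\sum_{s\text{ light}}\mu_{ts}\le2\sqrt k+2h^2,\qquad\mu|\epsilon|=\sum_{s\text{ light}}\mu_{ts}\epsilon_{ts}\ge\kappa_{\rm light}.$$

The last step uses $0\le\epsilon_{ts}\le1$, and it is the only use of homophily. By (A.4), the conditional mean of $f_*$ is at least $c\kappa_{\rm light}^2/\max(1,\mu)$. Applying (A.5) to $f_*$ alone gives

$$\sqrt{J(H)}\ge\frac c{\sqrt k}\,E\frac{\kappa_{\rm light}^2}{1+h^2}.$$

Add this to the second inequality in (A.7), and use $\kappa_{\rm light}^2+\kappa_{\rm heavy}^2\ge\kappa_t^2/2$ and (A.6). $\square$

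### A.6. Proof of Theorem 2

Put $F=x\rho$. By Lemma 2, it suffices to verify the condition of Lemma 3 when $F$ equals the claimed bound on $V$. We may assume that no nonempty $H$ satisfies the hypothesis of Lemma 4. The matrix $\iota$ is self-adjoint on $L^2(\pi)$, with norm $F/6$. All norms below refer to this space.

*Parts (b) and (c).* By our assumption, every nonempty set of types has a member whose row sum within the set is below $\Theta$. Removing such members one at a time orders the types so that

$$\sum_{s\ge t}\iota_{ts}<\Theta\quad\text{for every }t.$$

Let $M_{ts}=\iota_{ts}1\{s\ge t\}$. Entrywise $0\le\iota\le M+M^*$, so $\|M\|\ge F/12$.

Choose a nonempty $H$ that maximizes $\Gamma=\|M\mathbf 1_H\|/\sqrt{\pi(H)}$. Let $v\ge0$ be a unit vector with $\|Mv\|=\|M\|$. Its entries are at most $\alpha^{-1/2}$, and $\int_0^\infty y\,\pi(v>y)\,dy=1/2$. Decomposing $v$ into its level sets gives

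$$\|M\|\le\Gamma\int_0^{\alpha^{-1/2}}\sqrt{\pi(v>y)}\,dy\le\Gamma\Big\{1+\Big(\frac12\int_1^{\alpha^{-1/2}}\frac{dy}y\Big)^{1/2}\Big\}\le2\Gamma\sqrt L.$$

Apply Lemma 5 with $\kappa_{ts}=M_{ts}/\Theta$. Then

$$1\ge G=\frac{\Gamma^2\pi(H)}{\Theta^2}\ge\frac{cF^2\pi(H)}{L^3}. \tag{A.8}$$

Recall that $k\le\pi(H)/\alpha$. In a homophilic model,

$$J(H)\ge\frac{cG^2}{kL^3}\ge\frac{cF^4\alpha}{L^9}\,\pi(H).$$

This exceeds $20\pi(H)L$ when $F\ge C\alpha^{-1/4}L^{5/2}$, which proves (b).

In a general model we lose a factor $k\le T$, which gives the bound $C(T/\alpha)^{1/4}L^{5/2}$. Using both sides of (A.8) instead,

$$J(H)\ge\frac{cG^3}{k^2L^3}\ge\frac{cF^6\alpha^2}{L^{12}}\,\pi(H).$$

This exceeds $20\pi(H)L$ when $F\ge C\alpha^{-1/3}L^{13/6}$, which completes (c).

*Part (a).* Let $\pi_1=\alpha$ and $F=C_1L$, with $C_1$ large. Since $\iota_{21}=(\pi_1/\pi_2)\iota_{12}\le\iota_{12}$, our assumption implies that $\iota_{11}$, $\iota_{22}$ and $\iota_{21}$ are all below $\Theta$. Also $F/6\le\Theta+\sqrt{\iota_{12}\iota_{21}}$. Consequently

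$$\alpha(F/12)^2\le\iota_{21}^2<\Theta^2.$$

Take $H=\{1\}$, and let $f_1$ be as in Lemma 5. We have $\bar\mu_{21}^2\ge\bar\iota_{21}^2\ge\alpha$, so $Ef_1^2\le\bar\mu_{21}^2+\alpha\le2\bar\mu_{21}^2$. By (A.4), $Ef_1\ge c\,\bar\iota_{21}\bar\mu_{21}$. Now (A.5) gives

$$J(H)\ge c\min\{1,\alpha F^2/144\}.$$

Since $\alpha<(4800/C_1)^2$, this exceeds $20\alpha L$ when $C_1$ is large. $\square$

### A.7. Proof of Theorem 3

Half-spaces in $\mathbb R^D$ have finite VC dimension. Their $L^1$ covering numbers are therefore bounded uniformly over probability measures (Dudley (1978)). Thus, for each $\eta>0$, the points $\mathbf X_1,\dots,\mathbf X_N$ determine a list of at most $n(D,\eta)$ sign vectors such that every split of all $N$ points by a hyperplane differs from a listed vector in at most $\eta N$ places. The list does not depend on the types.

Suppose that the two-stage method has $E\operatorname{ov}(\hat\sigma)\ge\delta>0$ for all large $N$, and take $\eta=\delta/(4T)$. In each realization, some type contributes at least $\operatorname{ov}(\hat\sigma)/T$ to the overlap. The listed vector closest to the split by that type's hyperplane has overlap at least $\operatorname{ov}(\hat\sigma)/T-2\eta$. A uniformly random member of the list is then a homogeneous estimate with expected overlap at least $\delta/\{2T\,n(D,\eta)\}$. Hence $x\ge x_{\rm hom}$. $\square$
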